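# Circle-packing bounds and shorter constructions for permutation-invariant qubit codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best asymptotic bound known for a permutation-invariant (PI) code on $n$ qubits with dimension $M$ and distance $d$ is the Hamming bound $n\ge(1/4-o(1))Md^2$. We prove that, as $d\to\infty$, every such code with $M\ge2$, degenerate or not, satisfies $n\ge(0.2724-o(1))Md^2$. For $M\ge5$, a recent sharp Fourier certificate for circle packing raises the constant to $\sqrt3/(2\pi)=0.2756\ldots$. Both bounds also hold for approximate codes whose two weight enumerators, taken on the symmetric subspace, differ by a vanishing amount below weight $d$. For these approximate codes we show that $\sqrt3/(2\pi)$ is the optimal constant for every fixed $M\ge5$. We also construct exact two-dimensional PI codes of length $(11/12+o(1))d^2$. Hence, for large $t$, the shortest PI code protecting one qubit against $t$ errors has length between $2.179\,t^2$ and $(11/3+o(1))t^2$. The previous coefficients were $2$ and $4$.

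## I. Introduction

How many qubits a code needs for a given dimension and distance is a basic question of quantum coding theory. For classical codes, the standard source of impossibility results is Delsarte's linear program [1]. The weight enumerators of Shor and Laflamme [2] made this method available for quantum codes, and Ashikhmin and Litsyn [3] derived asymptotic bounds from it.

Ouyang and Lai [4] extended the enumerators to general sets of Kraus operators, and used the difference of the two enumerators to quantify approximate quantum error correction. One of their two applications concerns permutation-invariant (PI) codes. They ruled out $[[5,1,3]]$ PI codes with non-negative Dicke coefficients, and bounded the dimension of codes with such coefficients for $n\le12$. We take up this application for large distance, with no condition on the coefficients.

The subject has advanced since then. Kubischta and Teixeira [5], [6] found a MacWilliams identity on the symmetric subspace. Quadratic lower bounds on the length were obtained by Zhang and Chen [7], van Meer et al. [8], and Barg [9]. For fixed dimension $M$, the strongest asymptotic result is Barg's Hamming bound $n\ge(1-o(1))Mt^2$ for codes correcting $t$ errors. On the side of constructions, Ouyang [10], [11] achieved $n=(M-1)d^2$, and Aydin, Alekseyev and Barg [12] saved $2t$ qubits when $M=2$. The least length $n_{\min}(t)$ for one logical qubit is thus known to satisfy [7]
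$$2t^2+3t+2\le n_{\min}(t)\le4t^2+2t+1 .$$
Zhang and Chen leave open whether the coefficient $2$ is attainable. Bond et al. [13] conjecture from numerical evidence that $n_{\min}(t)=3t^2+3t+1$.

We improve both coefficients, and we find the optimal coefficient for approximate codes of fixed dimension at least five. Throughout, $j=3.8317\ldots$ is the first positive zero of the Bessel function $J_1$.

1. As $d\to\infty$, PI qubit codes with $M\ge2$ satisfy $n\ge(4/j^2-o(1))Md^2$. For $M\ge5$ they satisfy $n\ge(\sqrt3/(2\pi)-o(1))Md^2$. The dimension may grow with $d$, and the codes may be approximate, provided that the defect of Definition 1 tends to zero (Theorem 9). In particular, the coefficient $2$ is not attainable.
2. For fixed $M$ and any $c>\sqrt3/(2\pi)$, length $\lceil cMd^2\rceil$ suffices for a defect that decays faster than every power of $d$ (Theorem 10).
3. For all large $r$ there is an exact PI code with $n=132r^2$, $M=2$ and distance at least $12r$ (Theorem 14).

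The bounds come from the planar linear program of Cohn and Elkies [14]. The constant for $M\ge5$ uses the sharp planar function constructed, with computer assistance, in the preprint [15]. The constant $4/j^2$ and both constructions are independent of [15].

Several ideas are borrowed. Burchards [16] proved Cohn–Elkies and Levenshtein bounds for oscillator codes, and the constant $4/j^2$ also occurs in Yudin's bound for spherical designs [17]. The Bessel limit, the squared Lloyd polynomial and the device of lowering the distance are used by Barg [9]. Our approximate codes are hexagonal Gottesman–Kitaev–Preskill codes [18] placed on the sphere, and spin versions of those codes appear in [19]. Our exact codes add phases to Ouyang's codes [10]. Signs and phases were used for related purposes in [12], [20], [21]. We obtain the phases by one-sided interpolation in the style of Beurling and Selberg [22].

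Sec. II fixes notation and recalls the enumerators. Sec. III studies two auxiliary functions on the plane, and Sec. IV turns such functions into bounds on PI codes. Sec. V proves the three results, and Sec. VI discusses what remains open.

## II. Preliminaries

### A. Permutation-invariant codes

Let $V$ be the symmetric subspace of $n$ qubits. It has dimension $N=n+1$ and an orthonormal basis of Dicke states $|D_0\rangle,\dots,|D_n\rangle$. A PI code is a subspace of $V$, with projector $P$ and dimension $M\ge2$. It has distance at least $d$ if $PEP$ is a multiple of $P$ for every operator $E$ on fewer than $d$ qubits.

Under conjugation by $SU(2)$, the operators on $V$ split into irreducible subspaces $W_0,\dots,W_n$ with $\dim W_k=2k+1$. The compressions to $V$ of operators on fewer than $d$ qubits span $W_0\oplus\dots\oplus W_{d-1}$ [5, Thm. B1]. Let $\Omega_k$ be an orthogonal basis of $W_k$ consisting of Hermitian operators $T$ with $\operatorname{tr}T^2=N$.

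### B. Quantum weight enumerators

The enumerators of [4] for the sets $\Omega_k$ are
$$A_k=\frac1{M^2}\sum_{T\in\Omega_k}\operatorname{tr}(TP)^2,\qquad B_k=\frac1M\sum_{T\in\Omega_k}\operatorname{tr}(TPTP).$$
They satisfy $A_0=B_0=1$ and $0\le A_k\le B_k$, since
$$B_k-A_k=\frac1M\sum_{T\in\Omega_k}\Big\|PTP-\frac{\operatorname{tr}(TP)}MP\Big\|_F^2 .\tag{1}$$

**Definition 1.** For $d\le n$, the *defect* of a PI code is $\varepsilon_d=\sum_{k<d}(B_k-A_k)$.

The defect is nondecreasing in $d$, and it vanishes exactly when the distance is at least $d$. If $E$ acts on fewer than $d$ qubits and $\|E\|\le1$, then by Cauchy–Schwarz $PEP$ is within $\sqrt{M\varepsilon_d}$ of a multiple of $P$ in the Frobenius norm.

### C. The MacWilliams transform

The unital channel $X\mapsto(2k+1)^{-1}\sum_{T\in\Omega_k}TXT$ acts on $W_\ell$ as a scalar $\varphi_k(\ell)\in[-1,1]$. Teixeira [6] (see also [9, Eqs. (6), (7)]) showed that this scalar is the Racah polynomial
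$$\varphi_k(\ell)=\sum_{s=0}^{\min(k,\ell)}\frac{(-1)^s}{s!^2}\prod_{i=0}^{s-1}\frac{\big(k(k+1)-i(i+1)\big)\big(\ell(\ell+1)-i(i+1)\big)}{N^2-(i+1)^2}.\tag{2}$$
It is symmetric in $k$ and $\ell$, has degree $k$ in $\ell(\ell+1)$, and satisfies
$$\sum_{\ell=0}^n(2\ell+1)\varphi_k(\ell)\varphi_{k'}(\ell)=\frac{N^2}{2k+1}\,\delta_{kk'}.\tag{3}$$

For a function $u$ on $\{0,\dots,n\}$, put $\tilde u(\ell)=\sum_k(2k+1)u(k)\varphi_k(\ell)$. The component of $P$ in $W_\ell$ has squared Frobenius norm $M^2A_\ell/N$. This gives the MacWilliams identity
$$\sum_ku(k)B_k=\frac MN\sum_\ell\tilde u(\ell)A_\ell .\tag{4}$$

We use the scaled variables
$$x_k=\frac{k+1/2}d,\qquad \xi_\ell=\frac{(2\ell+1)d}N .$$
With $\omega_k=k(N^2-k^2)$, we also define
$$(\mathcal Lu)(k)=\frac{\omega_{k+1}\big(u(k+1)-u(k)\big)-\omega_k\big(u(k)-u(k-1)\big)}{2k+1}.$$

**Lemma 2.**

(a) If $x_k\xi_\ell\le1$, then $\varphi_k(\ell)\ge1/2$.

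(b) If $d\to\infty$ and $d/N\to0$, then $\varphi_k(\ell)-J_0(x_k\xi_\ell)\to0$ uniformly for bounded $x_k$ and $\xi_\ell$.

(c) The operator $\mathcal L$ is self-adjoint for the weight $2k+1$, and $\mathcal L\varphi_\ell=-2\ell(\ell+1)\varphi_\ell$.

*Proof.* In (a), and eventually in (b), we have $\min(k,\ell)\le N/2$. The $s$-th term of (2) is then at most $(x_k^2\xi_\ell^2/3)^s/s!^2$ in modulus. Part (a) follows from $e^{1/3}-1<1/2$. In (b), the $s$-th term equals $(-x_k^2\xi_\ell^2/4)^s/s!^2+o(1)$ for each fixed $s$, and dominated convergence applies.

In (c), self-adjointness follows from summation by parts, since $\omega_0=\omega_N=0$. The operator $\mathcal L$ sends $(k+\frac12)^{2\ell}$ to an even polynomial in $k+\frac12$ with leading term $-2\ell(\ell+1)(k+\frac12)^{2\ell}$. Being self-adjoint and triangular, it is diagonal in the orthogonal basis (3). ∎

## III. Auxiliary functions

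For $f$ on $\mathbb R^2$ we write $\hat f(\xi)=\int f(x)e^{-ix\cdot\xi}\,dx$. We identify radial functions with even functions on the line.

**Definition 3.** An *auxiliary function* is a smooth, integrable, radial function $f:\mathbb R^2\to\mathbb R$ such that $f(0)=1$, $f(x)\le0$ for $|x|\ge1$, $\hat f\ge0$ and $\hat f(0)>0$. It has *range* $\tau_0$ if, for some $a\in(0,1)$,
$$f(x)\le1-a|x|^2\le\frac{\hat f(\tau x)}{\hat f(0)}\qquad(|x|\le1,\ 0\le\tau\le\tau_0).\tag{5}$$

The sign conditions are those of Cohn and Elkies. Condition (5) will take care of degenerate codes. To verify it, suppose that $f\le\bar f$ on the unit disk, where $\bar f\ge0$. Since $0\le1-J_0(s)\le s^2/4$ and $f\le0$ outside the disk,
$$1-\frac{\hat f(\xi)}{\hat f(0)}=\frac1{\hat f(0)}\int f(x)\big(1-J_0(|x||\xi|)\big)\,dx\le\frac{|\xi|^2}{4\hat f(0)}\int_{|x|\le1}|x|^2\bar f(x)\,dx .\tag{6}$$

**Lemma 4.** There is an auxiliary function with $\hat f(0)=4\pi/j^2$ and range $3.7$.

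*Proof.* By [14, Prop. 6.1],
$$f(x)=\frac1{1-|x|^2}\Big(\frac{2J_1(j|x|)}{j|x|}\Big)^2$$
is an auxiliary function with $\hat f(0)=4\pi/j^2$. Let $j=j_1<j_2<\cdots$ be the positive zeros of $J_1$. We have $2J_1(z)/z=\prod_i(1-z^2/j_i^2)$ and $\sum_ij_i^{-2}=1/8$. Hence, for $|x|\le1$,
$$f(x)\le(1-|x|^2)e^{-2(j^2/8-1)|x|^2}\le(1-|x|^2)e^{-5|x|^2/3}.$$
With the last expression as $\bar f$, the right side of (6) equals
$$\frac{j^2}{16}\cdot\frac9{125}\big(11e^{-5/3}-1\big)|\xi|^2\le0.072\,|\xi|^2 .$$
Since $0.072\cdot3.7^2<0.99$, condition (5) holds with $a=0.99$. ∎

Theorem 1.1 of [15], after multiplication by a constant, states that there is a Schwartz auxiliary function with $\hat f(0)=\sqrt3/2$. We use nothing else about its construction.

**Lemma 5.** Every Schwartz auxiliary function with $\hat f(0)=\sqrt3/2$ has range $1.5$.

*Proof.* Let $\Lambda$ be the hexagonal lattice with minimum distance $1$, whose covolume is $\sqrt3/2$. Let $\Lambda^*$ be its reciprocal lattice. Poisson summation gives
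$$\frac1{\hat f(0)}\sum_{\nu\in\Lambda^*}\hat f(\xi+\nu)=\sum_{\lambda\in\Lambda}f(\lambda)e^{-i\xi\cdot\lambda}.$$
At $\xi=0$ the left side is at least $1$, so $f$ vanishes on $\Lambda\setminus\{0\}$. The right side is therefore identically $1$, and $\hat f\le\sqrt3/2$ everywhere.

By Fourier inversion, $\hat f/(4\pi^2)$ is a probability density. Under it, the random variable $U=|\xi|^2$ has density at most $\sqrt3/(8\pi)$, and $f(x)=\mathbb E\,J_0(|x|\sqrt U)$.

We have $1-J_0(s)\ge\min(s^2/5,\,0.64)$. For $s^2\le3.2$ this follows from $1-J_0(s)\ge s^2/4-s^4/64$. For larger $s$ it holds because $J_0$ decreases on $[0,j]$ and its later maxima are below $0.31$. Therefore
$$1-f(x)\ge\mathbb E\min\Big(\frac{|x|^2U}5,\,0.64\Big)\ge0.64-\frac{\sqrt3}{8\pi}\cdot\frac{1.024}{|x|^2}\ge0.64-\frac{0.071}{|x|^2}.$$

For $|x|\le1$, the expectation is at least $|x|^2$ times its value at $|x|=1$. Hence $f(x)\le1-0.569|x|^2$ on the unit disk. With $\bar f=0.36+0.071/|x|^2$, the right side of (6) is $0.251\pi|\xi|^2/(2\sqrt3)\le0.228|\xi|^2$. Since $0.228\cdot1.5^2<0.55$, condition (5) holds with $a=0.55$. ∎

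## IV. Linear programming bounds for permutation-invariant codes

We now substitute samples of an auxiliary function into (4). The transform of the samples only approximates $\hat f$, and the error must be controlled on the whole range $0\le\ell\le n$. The next two lemmas do this. Put
$$\kappa=\frac{Md^2}N,\qquad Z=\sum_{k<d}B_k\ge1 .$$

**Lemma 6.** There is an absolute constant $C$ such that $\kappa\sum_\ell(1+\xi_\ell)^{-3}A_\ell\le CZ$.

*Proof.* Fix $X\ge1$ and let $L=\max(1,\lfloor d/(2X)\rfloor)$, so that $L\ge d/(4X)$. Define
$$\lambda(\ell)=L^{-2}\sum_{k<L}(2k+1)\varphi_k(\ell).$$
If $\xi_\ell\le X$, then $\lambda(\ell)\ge1/2$. This is trivial for $L=1$, and otherwise follows from Lemma 2(a).

By (3), $\lambda^2=\tilde u$, where
$$u(k)=N^{-2}\sum_\ell(2\ell+1)\lambda(\ell)^2\varphi_k(\ell)\le N^{-2}\sum_\ell(2\ell+1)\lambda(\ell)^2=L^{-2}.$$
The polynomial $\lambda^2$ has degree $2L-2<d$ in $\ell(\ell+1)$, so $u(k)=0$ for $k\ge d$. Now (4) gives
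$$\kappa\sum_{\xi_\ell\le X}A_\ell\le\frac{4d^2Z}{L^2}\le64X^2Z .$$
Summing over dyadic ranges of $\xi_\ell$ proves the lemma. ∎

**Lemma 7.** Let $\phi$ be a fixed smooth, radial, compactly supported function on $\mathbb R^2$, and let $u(k)=\phi(x_k)$. If $d\to\infty$ and $d/N\to0$, then
$$\max_\ell\,(1+\xi_\ell)^3\,\big|\pi d^{-2}\tilde u(\ell)-\hat\phi(\xi_\ell)\big|\to0 .$$

*Proof.* For bounded $\xi_\ell$, Lemma 2(b) shows that $\pi d^{-2}\tilde u(\ell)$ is, up to $o(1)$, a Riemann sum for
$$2\pi\int_0^\infty\phi(x)J_0(x\xi_\ell)\,x\,dx=\hat\phi(\xi_\ell).$$
Since $\hat\phi$ decays rapidly, it remains to prove that $|\tilde u(\ell)|=O(d^2\xi_\ell^{-4})$ for $\ell\ge1$.

Write $\delta\phi(x)=d\,[\phi(x+\frac1{2d})-\phi(x-\frac1{2d})]$. Then
$$(\mathcal Lu)(k)=\frac{N^2}{2d^2}\,\phi_1(x_k),\qquad \phi_1(x)=\frac1x\,\delta\Big[x\Big(1-\frac{d^2x^2}{N^2}\Big)\delta\phi\Big](x).$$
The function being divided by $x$ is odd. Thus $\phi_1$ is smooth and even, and its support and each of its derivatives are bounded uniformly in $d$ and $N$.

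Repeating this step shows that $\mathcal L^2u$ is $O(N^4/d^4)$ and is supported on $k=O(d)$. By Lemma 2(c),
$$4\ell^2(\ell+1)^2|\tilde u(\ell)|\le\sum_k(2k+1)|\mathcal L^2u(k)|=O(N^4/d^2),$$
as required. ∎

**Proposition 8.** Let $f$ be an auxiliary function with range $\tau_0$, and let $M_0\tau_0\hat f(0)>2\pi$. For every sequence of PI codes with $M\ge M_0$, $d\to\infty$ and $\varepsilon_d\to0$,
$$\limsup\frac{Md^2}N\le\frac\pi{\hat f(0)} .$$

*Proof.* Assume first that $\tau=2d^2/N\le\tau_0$ along the sequence. Then $d/N\to0$ and $\xi_\ell=\tau x_\ell$. Put $v(x)=1-a|x|^2$, with $a$ as in (5).

Let $\chi$ be the autocorrelation of a smooth, non-negative, compactly supported radial function, normalized by $\chi(0)=1$. Then $\chi\ge0$ and $\hat\chi\ge0$. Hence $\phi(x)=f(x)\chi(x/R)$ satisfies $\hat\phi\ge0$, and $\phi\le0$ outside the unit disk.

As $R\to\infty$, we have $\phi\to f$ locally uniformly and $\hat\phi\to\hat f$ uniformly. Given $\eta\in(0,1)$, we may therefore fix $R$ so that
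$$\phi(x)\le(1+\eta)v(x),\qquad\hat\phi(\tau x)\ge(1-\eta)\hat f(0)v(x)\qquad(|x|\le1,\ 0\le\tau\le\tau_0).$$

Apply (4) to $u(k)=\phi(x_k)$, and let $Y=\sum_{k<d}v(x_k)B_k\ge(1-a)Z$. The left side of (4) is at most $(1+\eta)Y$. By Lemmas 6 and 7, the right side is
$$\frac\kappa\pi\sum_\ell\hat\phi(\xi_\ell)A_\ell+o(Z)\ \ge\ \frac\kappa\pi(1-\eta)\hat f(0)\,(Y-\varepsilon_d)+o(Z).$$
Here we dropped the non-negative terms with $\ell\ge d$ and used $v\le1$. Dividing by $Y\ge1-a$, taking the limit, and then letting $\eta\to0$ proves the claim in this case.

If $2d^2/N>\tau_0$ along a subsequence, replace $d$ there by $\lfloor\sqrt{\tau_0N/2}\rfloor$. This still tends to infinity, and the defect does not increase. The first case then yields $M_0\tau_0/2\le\pi/\hat f(0)$, contrary to the hypothesis. ∎

## V. Applications

### A. Upper bounds on the dimension

**Theorem 9.** Every sequence of PI qubit codes with $M\ge2$, $d\to\infty$ and $\varepsilon_d\to0$ satisfies
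$$n\ge\Big(\frac4{j^2}-o(1)\Big)Md^2,\qquad\frac4{j^2}=0.27244\ldots$$
If $M\ge5$ along the sequence, then
$$n\ge\Big(\frac{\sqrt3}{2\pi}-o(1)\Big)Md^2,\qquad\frac{\sqrt3}{2\pi}=0.27566\ldots$$
In particular, both bounds apply to exact codes of distance at least $d$.

*Proof.* For the first bound, apply Proposition 8 with Lemma 4 and $M_0=2$. The hypothesis holds because $j^2<14.8$. For the second, use [15, Thm. 1.1], Lemma 5 and $M_0=5$, noting that $7.5\cdot\sqrt3/2>2\pi$. ∎

### B. Approximate codes that meet the bound

We write $O(n^{-\infty})$ for a quantity that is $O(n^{-p})$ for every $p$.

**Theorem 10.** Fix $M\ge2$ and $c>\sqrt3/(2\pi)$. For all large $d$ there are $M$-dimensional PI codes of length $n=\lceil cMd^2\rceil$ with $\varepsilon_d=O(n^{-\infty})$.

*Proof.* We recall two classical facts.

The first concerns coherent states. Identify $\psi=\sum_w\psi_w|D_w\rangle$ with the polynomial $p_\psi(\zeta)=\sum_w\binom nw^{1/2}\psi_w(\zeta/\sqrt n)^w$, and write $\rho=|\zeta|^2$. Regard $\zeta/\sqrt n$ as a stereographic coordinate on the sphere, with area measure $d\mu=(1+\rho/n)^{-2}d^2\zeta$. Consider the linear map $X\mapsto Q_X$ that sends $|\psi\rangle\langle\psi'|$ to $p_\psi\overline{p_{\psi'}}(1+\rho/n)^{-n}$. It takes $W_k$ onto the spherical harmonics of degree $k$, and [23]
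$$\frac N{\pi n}\int Q_X\,d\mu=\operatorname{tr}X,\qquad\frac N{\pi n}\int|Q_X|^2d\mu=\|X\|_F^2\prod_{i=1}^k\frac{N-i}{N+i}\quad(X\in W_k).\tag{7}$$
For $k<d$, the product is bounded below by a positive constant. On harmonics of degree $k$, the self-adjoint operator $\mathcal D=-(1+\rho/n)^2\Delta_\zeta$ has eigenvalue $4k(k+1)/n$.

The second concerns theta functions. Let $\Gamma\subset\mathbb C$ be a hexagonal lattice of covolume $\pi M$. The theta functions of degree $M$ form an $M$-dimensional space of entire functions in which every product $\theta\overline{\theta'}e^{-\rho}$ is $\Gamma$-periodic [24, Ch. 3]. Choose a basis $\theta_1,\dots,\theta_M$ that is orthonormal for the mean value of this product. Then
$$G_{ab}(\zeta):=\theta_a\overline{\theta_b}\,e^{-\rho}=\delta_{ab}+\sum_{\nu\in\Gamma^*\setminus\{0\}}c_{ab}(\nu)e^{i\nu\cdot\zeta}.$$
The coefficients are absolutely summable, and every frequency in the sum satisfies $|\nu|^2\ge8\pi/(\sqrt3M)$.

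*Step 1: the codewords.* Let $s=1-n^{-1/4}$. Let $\psi_a$ correspond to the Taylor polynomial $p_a$ of $\theta_a(s\zeta)$ of degree $\lfloor\sqrt n\rfloor$, and let $Q_{ab}$ be the image of $|\psi_a\rangle\langle\psi_b|$.

Since $|\theta_a|=O(e^{\rho/2})$, Cauchy's estimate shows that the Taylor coefficients $t_w$ of $\theta_a$ satisfy $|t_w|^2w!=O(w+1)$. Also $n^w/w!\le2\binom nw$ for $w\le\sqrt n$. The Cauchy–Schwarz inequality therefore gives
$$|p_a(\zeta)|^2=O(n)\,(1+s\rho/n)^n,\qquad|p_a(\zeta)-\theta_a(s\zeta)|^2=O(n^{-\infty})\,e^{\rho}.$$
By the first estimate, $Q_{ab}=O(n^{-\infty})$ for $\rho\ge\sqrt n$. For $\rho\le4\sqrt n$ we can use the second, because $e^\rho(1+\rho/n)^{-n}\le e^8$ there.

Fix a smooth cutoff $0\le\chi\le1$ that equals $1$ on the unit disk and is supported in the disk of radius $2$. Then, uniformly on the sphere,
$$Q_{ab}=G_{ab}(s\zeta)F(\zeta)+O(n^{-\infty}),\qquad F(\zeta)=\chi(n^{-1/4}\zeta)\,e^{s^2\rho}(1+\rho/n)^{-n}.\tag{8}$$
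The function $F$ is the Gaussian $e^{-(1-s^2)\rho}$ times a function of $n^{-1/4}\zeta$ with uniformly bounded derivatives. Hence $\partial^\alpha F=O(n^{-|\alpha|/8})$ for each multi-index $\alpha$.

*Step 2: the oscillating terms.* Let $\nu\in s\Gamma^*\setminus\{0\}$. We have
$$(\mathcal D-|\nu|^2)(e^{i\nu\cdot\zeta}F)=e^{i\nu\cdot\zeta}\Big[|\nu|^2\big((1+\tfrac\rho n)^2-1\big)F-(1+\tfrac\rho n)^2(\Delta F+2i\nu\cdot\nabla F)\Big].$$
The bracket is $|\nu|^2n^{-1/8}$ times a function obeying the same support and derivative bounds as $F$, uniformly in $\nu$. Iterating $p$ times gives
$$\big\|(\mathcal D-|\nu|^2)^p(e^{i\nu\cdot\zeta}F)\big\|_{L^2(\mu)}=O\big(|\nu|^{2p}n^{1/4-p/8}\big).$$

Let $\Pi$ project onto harmonics of degree less than $d$. On its image the eigenvalues of $\mathcal D$ are at most $4/(cM)$, which is less than $8\pi/(\sqrt3M)$. For large $n$, they therefore differ from $|\nu|^2$ by at least a fixed multiple of $|\nu|^2$. Hence $\|\Pi(e^{i\nu\cdot\zeta}F)\|=O(n^{-\infty})$ uniformly in $\nu$. By (8),
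$$\Pi Q_{ab}=\delta_{ab}\,\Pi F+O(n^{-\infty})\quad\text{in }L^2(\mu).$$

*Step 3: the defect.* By (7), uniformly for $T\in\Omega_k$ with $k<d$,
$$\langle\psi_b|T|\psi_a\rangle=\delta_{ab}\langle\psi_1|T|\psi_1\rangle+O(n^{-\infty}).$$
Taking $T=I$ shows that the Gram matrix of the $\psi_a$ is $\|\psi_1\|^2I+O(n^{-\infty})$. Moreover, $\|\psi_1\|^2$ is bounded below, because $\int F\,d\mu$ is. So the $\psi_a$ span an $M$-dimensional code. Since $\|T\|\le\sqrt N$, orthonormalizing shows that each $PTP$ is within $O(n^{-\infty})$ of a multiple of $P$. Summing (1) over $k<d$ completes the proof. ∎

Theorems 9 and 10 together give the following.

**Corollary 11.** Fix $M\ge5$ and $p>0$. As $d\to\infty$, the least length of an $M$-dimensional PI qubit code with $\varepsilon_d\le d^{-p}$ is
$$\Big(\frac{\sqrt3}{2\pi}+o(1)\Big)Md^2 .$$

### C. Shorter exact codes

In Ouyang's codes [10], the occupied Dicke weights are $d$ apart, so no error of weight below $d$ connects two of them. We move the weights closer together and cancel the resulting matrix elements with phases. Let
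$$d=12r,\qquad g=11r,\qquad m=6r,\qquad n=gd,$$
and define the logical codewords
$$|c_e\rangle=2^{(1-d)/2}\sum_{\substack{0\le k\le d\\k\equiv e\ (\mathrm{mod}\ 2)}}\binom dk^{1/2}e^{i\alpha_k}|D_{gk}\rangle,\qquad e=0,1 .$$
They are orthonormal for all real $\alpha_k$. Put
$$h(k)=\binom dk\binom d{k+1}\binom{gk+g}g\binom{n-gk}g .$$
Note that $h(k)=h(d-1-k)$. We call $k=0,2,\dots,d-2$ the *nodes*. There are $m$ of them.

**Lemma 12.** Suppose that complex numbers $z_k$, indexed by the nodes, satisfy
$$|z_k|^2=h(k),\qquad\sum_kz_k\,p(k)=0\quad\text{for all polynomials } p \text{ with }\deg p<r.\tag{9}$$
Then the phases $\alpha_k$ can be chosen so that the code has distance at least $d$.

*Proof.* For odd $k<d$ set $z_k=z_{d-1-k}$. Then (9) also holds for the odd indices. Choose the phases successively so that $e^{i(\alpha_k-\alpha_{k+1})}=z_k/|z_k|$ for $0\le k<d$.

It suffices to check the operators $E=|x\rangle\langle y|\otimes I$, where $x,y\in\{0,1\}^{d-1}$ and $q=\operatorname{wt}(x)-\operatorname{wt}(y)\ge0$. The others are their adjoints. The only nonzero matrix elements of $E$ between Dicke states are
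$$\langle D_{w+q}|E|D_w\rangle=\frac{\binom{n-d+1}{w-\operatorname{wt}(y)}}{\sqrt{\binom nw\binom n{w+q}}}=p(w)\sqrt{\binom{w+q}q\binom{n-w}q}.$$
Here $p(w)$ is a constant times the product of the falling factorials of $w$ and $n-w-q$, of orders $\operatorname{wt}(y)$ and $d-1-\operatorname{wt}(x)$ respectively. Its degree is $d-1-q$.

Since $q<2g$, we have $PEP=0$ unless $q=0$ or $q=g$.

If $q=0$, the off-diagonal entries of $PEP$ vanish. The two diagonal entries differ by a multiple of $\sum_k(-1)^k\binom dkp(gk)$, which is zero.

If $q=g$, the diagonal entries vanish, and $\deg p<r$. Hence $\langle c_{1-e}|E|c_e\rangle=2^{1-d}\sum_{k\equiv e}z_k\,p(gk)=0$. ∎

**Lemma 13.** For all sufficiently large $r$, the system (9) has a solution.

*Proof.* We use the variable $y=(2k+1-d)/d$, and write $y_k$ for the positions of the nodes. They lie in $(-1,1)$ with spacing $2/m$.

*Step 1: reduction to a sign condition.* It suffices to find a real rational function $R(y)$ with the following properties.

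- It is non-negative on the real line, and is $O(|y|^{-2r-2})$ at infinity.
- Its only poles are double poles at the $y_k$, with leading coefficients proportional to $h(k)$.

Indeed, scale $R$ so that these coefficients equal $h(k)$, and let $\omega(y)=\prod_k(y-y_k)$. Then $R\omega^2$ is a non-negative polynomial of degree at most $2(m-r-1)$. It therefore equals $|f|^2$ on the real line, for a complex polynomial $f$ of degree at most $m-r-1$. The residues $z_k$ of $f/\omega$ satisfy $|z_k|^2=h(k)$. If $\deg p<r$, then $pf/\omega=O(|y|^{-2})$, so its residues sum to zero. This is (9).

*Step 2: the function $R$.* Extend $h$ to an entire function of $k$, using Gamma functions for the first two binomial coefficients and polynomials for the last two. On the real interval $0\le k\le d-1$ it is positive and log-concave.

Let $b(y)$ be the monic polynomial whose zeros are the $2r+2$ points $y_k$ with $4r-2\le k\le8r$. Let $\mathcal I$ be the interval that they span. Its endpoints are $\pm\frac13+O(1/d)$, and $b>0$ on the rest of the real line. Define
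$$H(y)=\frac{b(y)\,h(k)}{\sin^2(\pi k/2)},$$
and let $G$ be the sum of the principal parts of $H$ at the $m$ nodes. Put
$$K=\frac{4^d(gd/2)^{2g}}{g!^2},\qquad C=Ke^{-0.953m},\qquad R=\frac{G+C}{b}.$$
This function has the required poles and decay. It remains to prove that $R\ge0$.

*Step 3: the size of $H$.* Define
$$S(y)=(1+y)\log(1+y)+(1-y)\log(1-y),\qquad\Psi(y)=\frac12\int_{-1/3}^{1/3}\log|y-u|\,du,$$
and
$$\Phi(y)=-2\operatorname{Re}S(y)+\tfrac{11}6\log|1-y^2|+\Psi(y)-\pi|\operatorname{Im}y| .$$
Stirling's formula gives, locally uniformly in the strip $|\operatorname{Re}y|<1$,
$$|h|=K\exp\Big(m\big[-2\operatorname{Re}S(y)+\tfrac{11}6\log|1-y^2|+o(1)\big]\Big).\tag{10}$$

Let $\mathcal C$ be the boundary of the rectangle $|\operatorname{Re}y|\le\frac23$, $|\operatorname{Im}y|\le\frac13$. On its vertical sides $\operatorname{Re}k$ is half an odd integer. Hence $|\sin(\pi k/2)|^{-2}=O(e^{-\pi m|\operatorname{Im}y|})$ on all of $\mathcal C$. A Riemann sum gives $|b|=e^{m(\Psi+o(1))}$ there.

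On $\mathcal I$ we apply Stirling's formula to the identity
$$\Big|\prod_{i=0}^J(x-i)\Big|=\frac{|\sin\pi x|}\pi\,\Gamma(x+1)\Gamma(J-x+1)\qquad(0\le x\le J),$$
with $J=2r+1$ and $x=k/2-2r+1$. This gives $|b|/|\sin(\pi k/2)|=e^{m(\Psi+o(1))}$. Altogether,
$$|H|\le Ke^{m(\Phi+o(1))}\ \text{ on }\mathcal C,\qquad|H|\ge Ke^{m(\Phi+o(1))}\ \text{ on }\mathcal I.\tag{11}$$
We now bound $\Phi$ on three sets.

(i) *The interval $[-\frac13,\frac13]$.* Put $v=9y^2\le1$. The function $2S(y)-\frac{11}6\log(1-y^2)$ is a power series in $y^2$ with positive coefficients and no constant term. Its value at $y=\frac13$ is below $0.4425$, so it is at most $0.4425v$. Moreover, $\Psi(y)=-\frac13(1+\log3)+\frac16S(3y)$, and $S(3y)\ge v+v^2/6$. Hence
$$\Phi\ge-0.6996-0.4425v+\frac v6+\frac{v^2}{36}>-0.948 ,$$
the minimum being at $v=1$.

(ii) *The horizontal sides.* Let $y=s+i/3$ with $|s|\le\frac23$. Then
$$\frac{\partial^2\Phi}{\partial s^2}=-2\sum_\pm\operatorname{Re}\frac1{1\pm y}-\frac{11}6\sum_\pm\operatorname{Re}\frac1{(1\pm y)^2}+\frac12\operatorname{Re}\Big(\frac1{y+1/3}-\frac1{y-1/3}\Big).$$
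Since $|\arg(1\pm y)|\le\pi/4$, the first term is at most $-\frac1{1+s}-\frac1{1-s}\le-2$, and the second is at most $0$. The third is at most $3/2$. Thus $\Phi$ is concave and even in $s$, and
$$\Phi\le\Phi(i/3)=\frac43\arctan\frac13-\frac{\log5}6-\frac13-\frac\pi4=-0.9579\ldots$$
The lower side follows by conjugation.

(iii) *The vertical sides.* Inside the unit disk, $|\operatorname{Im}S'(y)|=|\arg\frac{1+y}{1-y}|\le\pi/2$. So on these sides
$$-2\operatorname{Re}S(y)-\pi|\operatorname{Im}y|\le-2S(\tfrac23)\le-\tfrac89 .$$
Also $|1-y^2|^2\le52/81$ and $\Psi\le\frac13\log(\sqrt{10}/3)$. Hence $\Phi<-1$.

By (11), for large $r$,
$$|H|\le Ke^{-0.957m}\ \text{ on }\mathcal C,\qquad|H|\ge2C\ \text{ on }\mathcal I.\tag{12}$$

*Step 4: non-negativity.* Split $G=G_{\rm in}+G_{\rm out}$ according to whether a node lies inside or outside $\mathcal C$. For real $y$, the residue theorem gives
$$\frac1{2\pi i}\oint_{\mathcal C}\frac{H(\zeta)}{\zeta-y}\,d\zeta=\begin{cases}H(y)-G_{\rm in}(y),&y\text{ inside }\mathcal C,\\-G_{\rm in}(y),&y\text{ outside }\mathcal C.\end{cases}$$
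The vertical sides lie at $\operatorname{Re}k=2r-\frac12$ and $\operatorname{Re}k=10r-\frac12$. Decreasing either value by $1$ crosses no pole and preserves (12). We may thus assume that $y$ is at distance at least $1/d$ from the contour. For large $r$, the integral is then at most $C/2$ in modulus.

At an outer node, the principal part of $H$ is
$$\beta_k\Big(\frac1{(y-y_k)^2}+\frac{\gamma_k}{y-y_k}\Big),\qquad\beta_k=\frac{16\,b(y_k)h(k)}{\pi^2d^2}>0,$$
where $\gamma_k$ is the logarithmic derivative of $bh$ at $y_k$. The product formulas for $b$ and $h$ show that $|\gamma_k|\le d^{O(1)}$.

By symmetry and log-concavity, $h(k)$ is at most the value of $h$ at $y=\frac23$. Together with (10) and $b(y_k)\le(\frac43+o(1))^{2r+2}$, this gives
$$\beta_k\le K\exp\Big(m\big[-\tfrac89+\tfrac{11}6\log\tfrac59+\tfrac13\log\tfrac43+o(1)\big]\Big)\le Ke^{-m}.$$
Each outer principal part is at least $-\beta_k\gamma_k^2/4$ on the real line, and the outer nodes stay a fixed distance from $\mathcal I$. Thus, for large $r$, we have $G_{\rm out}\ge-C/2$ on the real line and $|G_{\rm out}|\le C/2$ on $\mathcal I$.

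Now let $y$ be real and not a node.

If $y\notin\mathcal I$, then $b(y)>0$, and $H(y)\ge0$ whenever $y$ is inside the contour. So $G(y)\ge-C$, and $R(y)\ge0$.

If $y\in\mathcal I$, then $|G-H|\le C$ and $H/b>0$. By (12),
$$R=\frac Hb+\frac{G-H+C}b\ge\frac{|H|-2C}{|b|}\ge0 .$$
This completes the proof. ∎

**Theorem 14.** For every sufficiently large integer $r$, there is a two-dimensional PI code on $132r^2$ qubits with distance at least $12r$. Consequently,
$$2.179<\frac{32}{j^2}\le\liminf_{t\to\infty}\frac{n_{\min}(t)}{t^2}\le\limsup_{t\to\infty}\frac{n_{\min}(t)}{t^2}\le\frac{11}3 .$$

*Proof.* Lemmas 12 and 13 provide the codes. Taking $r=\lceil(2t+1)/12\rceil$ gives the upper bound. The lower bound is Theorem 9 with $M=2$ and $d=2t+1$. ∎

## VI. Discussions

For large distance, PI qubit codes fall short of the Hamming bound by a constant factor. For approximate codes of fixed dimension $M\ge5$, that factor is exactly the density $\pi/\sqrt{12}$ of the hexagonal circle packing. For $M=2,3,4$, Theorems 9 and 10 determine the optimal constant for approximate codes only to within $1.2\%$. The gap would close if the function of [15] were shown to have a range greater than $2\pi/\sqrt3$.

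For exact codes the leading coefficient remains open, and the value $3$ conjectured in [13] lies between our bounds. Theorem 10 shows that a lower bound with a constant above $\sqrt3/(2\pi)$ cannot tolerate even a superpolynomially small defect.

Our results are asymptotic. We have not estimated the least $r$ for which Theorem 14 holds, and we make no claim about the short lengths tabulated in [4].

Finally, a PI qubit code of length $n$ and distance $d$ is equivalent to a code in two bosonic modes, with $n$ photons in total, that corrects $d-1$ photon losses [25]. The results on exact codes therefore also apply to two-mode constant-excitation codes for amplitude damping.
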